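\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\U}{\mathcal U_n}
\newcommand{\Cn}{\mathcal C_n}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|_\infty}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{The exact minimax risk of non parametric estimation for random walks in random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk in an i.i.d.\ environment on $\Z$ is observed until it hits $n$. The cumulative distribution function (c.d.f.) of the environment, assumed $\gamma$-H\"older, is to be estimated in sup norm. We compute the local minimax risk up to a factor $1+o(1)$, for every $\gamma>1$, in the recurrent case and for every value of the Kesten--Kozlov--Spitzer exponent $\kappa$. The risk has order $n^{-1/2}$ for $\kappa<1/2$, order $n^{-1/2}\log n$ for $\kappa=1/2$, and order $(\log n/n)^{\gamma/(2\gamma+2\kappa-1)}$ for $\kappa>1/2$. The exact constants come respectively from an efficient Gaussian process, from the maximum of a log-correlated field, and from a sharp interpolation inequality. Our estimators do not need to know the regime.
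\end{abstract}

\noindent{\small{\bf Keywords and phrases:} random walk in random environment, non-parametric estimation, exact minimax constant, efficiency, optimal recovery.}

\section{Introduction}

The long-time behaviour of random walks in random environment (RWRE) on $\Z$ was described in \cite{Sol,KKS,Sin}. A transient walk is governed by one exponent $\kappa>0$, which is small when the environment has deep traps.

We study the inverse problem of recovering the law of the environment from one path, raised by Adelman and Enriquez \cite{AE}. Parametric models were treated by likelihood methods in \cite{CFLLM,FLM,CFLL}. Diel and Lerasle \cite{DL} considered a $\gamma$-H\"older c.d.f.\ with $\gamma\le2$. Their main theorem bounds the sup-norm risk by a multiple of
\begin{equation}\label{DL}
(\log n/n)^{\gamma/(2\gamma+4\kappa)}\quad\text{(transient case)},\qquad \log n/\sqrt n\quad\text{(recurrent case)}.
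\end{equation}
They left open the optimal dependence on $\kappa$ and the case $\gamma>2$. Havet, Lerasle and Moulines \cite{HLM} adapted the method to densities. Neither paper has a lower bound. For the related model of independent binomial mixtures with unequal numbers of trials, Lee and Kennedy \cite{LK} recently found the pointwise minimax rates for the mixing density.

In this paper we determine both the optimal rate and the optimal constant. The bounds \eqref{DL} are improved in every case they cover. There is a phase transition at $\kappa=1/2$, inside the sub-ballistic regime.

The reason is that about $nM^{-\kappa}$ sites are visited at least $M$ times, and each reveals its environment up to an error of order $M^{-1/2}$. Locally, the model thus resembles a deconvolution problem of degree $\kappa$. In deconvolution, the threshold $1/2$ is known for rates \cite{DGJ}, and efficiency below it is studied in \cite{ST}. Exact sup-norm constants go back to Korostelev \cite{Kor}, whose random signs we use in one lower bound. Their link with optimal recovery is due to Donoho \cite{Don}, who also sketches indirect problems; see \cite{KN} for densities. We also borrow multilevel sums from \cite{Gil,GH}, scale-dependent thresholds from \cite{DS}, the use of redundant moment conditions from \cite{Han}, and a truncated second moment from \cite{Ber}. Selecting sites by their number of visits is the idea of \cite{DL}.

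Section~\ref{s:set} contains the model and the main theorem. Section~\ref{s:blocks} builds preliminary estimators, which Section~\ref{s:cdf} refines. Section~\ref{s:low} describes the lower bounds. The longer proofs are in Section~\ref{s:proofs}.

\section{Setting}\label{s:set}

Let $(\omega_x)_{x\in\Z}$ be i.i.d.\ with law $\nu$ on $(0,1)$ and c.d.f.\ $F$, and put $\rho_x=(1-\omega_x)/\omega_x$. Given $\omega$, the walk starts at $0$ and jumps from $x$ to $x+1$ with probability $\omega_x$, and to $x-1$ otherwise. Its annealed law is $\P^\nu$. An estimator is a function of the path up to the hitting time $T_n$ of $n$.

Let $\gamma,L>0$, $r=\lceil\gamma\rceil-1$, $\beta=\gamma\wedge1$, and
\[
[G]_\gamma=\sup_{u\ne u'}\frac{|G^{(r)}(u)-G^{(r)}(u')|}{|u-u'|^{\gamma-r}}.
\]
Let $\Sigma$ be the set of c.d.f.'s of laws on $(0,1)$ with $[F]_\gamma\le L$ on $[0,1]$. We fix a law $\nu_0$ whose c.d.f.\ satisfies $[F_0]_\gamma<L$, and we make the assumption of \cite{DL}.

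\medskip\noindent{\bf (H)} Under $\nu_0$, one of the following holds.
\begin{itemize}
\item $\E\log\rho_0=0$, $\E\log^2\rho_0>0$, and $\E[\rho_0^a+\rho_0^{-a}]<\infty$ for some $a>0$. We then set $\kappa=0$.
\item $\E\log\rho_0<0$, the law of $\log\rho_0$ is non arithmetic, and for some $\kappa>0$, $\E\rho_0^\kappa=1$ and $\E[\rho_0^\kappa\log^+\rho_0]<\infty$.
\end{itemize}
Since the rate varies with the law, the minimax risk has to be localized. Put
\begin{gather*}
\U=\big\{\nu:\ F\in\Sigma,\ \E^\nu\log\rho_0\le0,\ |d\nu/d\nu_0-1|\le\log^{-4}n\big\},\\
\mathcal R_n=\inf_{\widehat F}\sup_{\nu\in\U}\E^\nu\nrm{\widehat F-F}.
\end{gather*}

We now define the constants for $\kappa>0$. Let $W=\sum_{k\ge0}\rho_1\cdots\rho_k$, and let $p$ be the probability on $\{1,2,\dots\}$ given by $p(i)=\E^{\nu_0}[W^{-1}(1-W^{-1})^{i-1}]$. By \cite[Lemma 1]{KKS} and \cite[Section 6.4]{DL}, there is $c_0>0$ such that
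\begin{equation}\label{tail}
\bar p(M):=p([M,\infty))\sim c_0M^{-\kappa}\qquad(M\to\infty).
\end{equation}
Put $\sigma^2(u)=u^2(1-u)$ and $D=2\gamma+2\kappa-\beta$. For $\gamma>1$, put $f_0=F_0'$ and
\[
v=\frac{\max_{[0,1]}f_0\,\sigma^{2\kappa}}{c_0\,\Gamma(1+\kappa)}.
\]

Let $J(i)$ be the number of failures before the $i$-th success of a coin with bias $\omega\sim\nu_0$. For a $\nu_0$-centred polynomial $s$, put $\mathcal I(s)=\sum_ip(i)\E\big[\E[s(\omega)\mid J(i)]^2\big]$. For $0<2\kappa<\beta$, we shall see that there is a continuous centred Gaussian process $\G$ on $[0,1]$ such that, for all finite linear combinations,
\begin{equation}\label{G}
\operatorname{Var}\sum_ja_j\G(u_j)=\sup_{s\ne0}\frac{\big(\sum_ja_j\int_0^{u_j}s\,d\nu_0\big)^2}{\mathcal I(s)}.
\end{equation}

Finally, with $\widehat G(\xi)=\int_\R e^{-i\xi t}G(t)dt$, put
\[
\En(G)=\frac1{2\pi}\int_\R|\xi|^{-2\kappa}|\widehat{G'}(\xi)|^2d\xi.
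\]
For $\kappa>1/2$ and $\gamma>1$, let $A=A(\gamma,\kappa)$ be the smallest constant such that
\begin{equation}\label{GN}
\nrm G\le A\,[G]_\gamma^{(2\kappa-1)/D}\,\En(G)^{\gamma/D}
\end{equation}
for all $G$ in $\mathcal D=\{H^{(\lceil\kappa\rceil)}:H\in C_c^\infty(\R)\}$. It is finite by Lemma~\ref{l:GN}.

\begin{theorem}\label{main}
Under {\rm(H)}, $\mathcal R_n\sim\psi_n$ as $n\to\infty$, where
\[
\psi_n=\begin{cases}
\sqrt{\pi/2}\,(\log2)\,n^{-1/2}&\text{if }\kappa=0,\\[3pt]
\E\nrm\G\;n^{-1/2}&\text{if }0<2\kappa<\gamma\wedge1,\\[3pt]
\dfrac1\gamma\sqrt{\dfrac v{2\pi}}\;\dfrac{\log n}{\sqrt n}&\text{if }\kappa=1/2,\ \gamma>1,\\[9pt]
A\,L^{(2\kappa-1)/D}\Big(\dfrac{2v\log n}{Dn}\Big)^{\gamma/D}&\text{if }\kappa>1/2,\ \gamma>1.
\end{cases}
\]
Moreover, there are estimators $\widehat F_{n,k}$, $k\ge1$, whose construction uses only $n,k,\gamma,L$, such that in these four cases
\[
\lim_{k\to\infty}\limsup_{n\to\infty}\ \psi_n^{-1}\sup_{\nu\in\U}\E^\nu\nrm{\widehat F_{n,k}-F}=1.
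\]
In the first and last cases the $\limsup$ equals $1$ for every $k$.

In the remaining case $\gamma\le1\wedge2\kappa$, the risk of $\widehat F_{n,k}$ on $\U$ is $O\big((\log n/n)^{\gamma/(\gamma+2\kappa)}\big)$, with an extra factor $\log n$ if $\gamma=2\kappa$.
\end{theorem}

\begin{remark}
As $\nu_0\in\U$, the upper bounds apply to every law covered by \eqref{DL}. For $\gamma=2$, the exponent improves from $1/4$ to $2/5$ when $\kappa=1$, and from $1/(2+2\kappa)$ to $1/2$ when $\kappa<1/2$. For $\kappa=0$, $\psi_n$ is the asymptotic risk of the empirical c.d.f.\ of $n$ directly observed values of the environment.
\end{remark}

\begin{remark}
We do not claim optimality when $\gamma\le1\wedge2\kappa$. Unlike the estimator of \cite{DL}, ours use $(\gamma,L)$, and we do not study their computational cost.
\end{remark}

\section{Estimation of smoothed distribution functions}\label{s:blocks}

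From now on, estimates hold for large $n$, uniformly in $\nu\in\U$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-B})$ for every $B$. Positive constants $c,C$ may change from line to line. We write $\mathcal N$ for a standard Gaussian variable and $g_\tau$ for the centred Gaussian density of variance $\tau$, with $g_0$ the Dirac mass.

For $\gamma>1$ we shall use the Landau--Kolmogorov inequality on $[0,1]$,
\begin{equation}\label{LK}
\nrm{G'}\le C\big(h^{-1}\nrm G+h^{\gamma-1}[G]_\gamma\big),\qquad0<h\le1.
\end{equation}
In particular, for every $\gamma$, a law with c.d.f.\ in $\Sigma$ gives mass at most $C|I|^\beta$ to an interval $I$.

Give the label $x\ge1$ to the site $n-x$. Let $\zeta_{x,i}$ be the number of left steps from this site between its $(i-1)$-th and $i$-th right steps. The walk can be built from these variables. They are i.i.d.\ across sites. Given that the environment at the site equals $a$, they are i.i.d.\ in $i$ with law $a(1-a)^j$, $j\ge0$; we write $\E_a$ for the corresponding expectation. Put
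\[
J_x(M)=\sum_{i\le M}\zeta_{x,i},\qquad R_1=1,\qquad R_{x+1}=1+J_x(R_x).
\]
This is the branching process of \cite{KKS}. For $x\le n$, $R_x$ is the number of right steps from site $x$ before $T_n$, and $(\zeta_{x,i})_{i\le R_x}$ is observed.

The variable $R_x$ depends only on the sites $1,\dots,x-1$. Hence, for any set $I$, the sites $x\le n$ with $R_x\in I$, listed in order and followed by independent copies, form an i.i.d.\ sequence. We call it the \emph{stack} of $I$. Let $N_n(M)=\#\{x\le n:R_x\ge M\}$ and $M_*=\lceil\exp(\log^{5/4}n)\rceil$.

\begin{lemma}\label{l:count}
If $\kappa=0$, then $N_n(M_*)\ge(1-o(1))n$ w.o.p. If $\kappa>0$, $\alpha<1/\kappa$ and $n\le n'\le n+2\sqrt n$, then w.o.p.
\[
\Big|\frac{N_{n'}(M)}{n\bar p(M)}-1\Big|\le\frac C{\log n}\qquad\text{for all }1\le M\le n^\alpha.
\]
\end{lemma}

This is proved in Section~\ref{p:count}. We drop the index $x$ for a generic site and put $Y(M)=M/(M+J(M))$. Then $Y-a=Y\,(1-a(M+J)/M)$, and under $\E_a$ the last factor is centred with variance $(1-a)/M$. Therefore
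\begin{equation}\label{clt}
\E_a(Y(M)-a)^2\le\frac1M,\qquad\sqrt M\,(Y(M)-a)\Rightarrow\sigma(u)\mathcal N
\end{equation}
as $M\to\infty$ and $a\to u\in[0,1]$. For $0<u<1$ this is Lyapunov's theorem. For $u=1$ use the variance, and for $u=0$ use that $Y\to0$ in probability.

The estimators have three tuning parameters: $\lambda>1$, $\delta>0$, and a function $\Psi$ with $\Psi'\in C_c^\infty(\R)$, $\Psi(-\infty)=0$ and $\Psi(\infty)=1$. Unless stated otherwise, $\lambda=2$, $\delta=1$ and $\Psi$ is fixed arbitrarily. Put $\varsigma=(\sigma^2+\delta^2)^{1/2}$ and
\[
t_M(u)=\Psi\Big(\frac{\sqrt M\,(u-Y(M))}{\varsigma(u)}\Big),\qquad B_MG(u)=\int_0^1\E_a[t_M(u)]\,dG(a).
\]
Both $t_M(u)-\mathbf1_{a\le u}$ and $M^{-1/2}t_M'(u)$ are bounded. They vanish when $|a-u|>CM^{-1/2}$ and $|Y-a|<|a-u|/2$. So Chebyshev's inequality gives
\begin{equation}\label{loc}
\E_a\big[|t_M(u)-\mathbf1_{a\le u}|+M^{-1/2}|t'_M(u)|\big]\le\frac C{1+M(a-u)^2}.
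\end{equation}
It follows that $\nrm{B_MF-F}\le CM^{-\beta/2}$ on $\Sigma$. Also, if $G$ is a difference of two elements of $\Sigma$ and $\eps>0$, then
\begin{equation}\label{inv}
\nrm G\le(1+\eps)\nrm{B_MG}+C_\eps M^{-\gamma/2}.
\end{equation}
For $\gamma\le1$ this follows from the previous bound. For $\gamma>1$, \eqref{loc} gives $\nrm{G-B_MG}\le CM^{-1/2}\nrm{G'}$, and we apply \eqref{LK} with $h$ a large multiple of $M^{-1/2}$.

Let $M_0=1$, $M_{l+1}=\lceil\lambda M_l\rceil$ and $I_l=[M_l,M_{l+1})$. Let $N_l$ be the number of $x\le n$ with $R_x\in I_l$. For $\kappa>0$, put $n_l=np(I_l)\asymp nM_l^{-\kappa}$. Define $\Delta_0=t_1$ and
\[
\Delta_l=t_{M_l}-\E[t_{M_{l-1}}\mid J(M_l)],\qquad
\widetilde F_K=\sum_{l=0}^K\frac1{N_l}\sum_{x\le n:\,R_x\in I_l}\Delta_{l,x},
\]
with $0/0=0$. Given $J(M)$ and the environment, $(\zeta_1,\dots,\zeta_M)$ is uniform among the vectors with that sum. So $\Delta_l$ does not depend on $\nu$, and $\sum_{l\le K}\E_a\Delta_l=\E_at_{M_K}$. When no $N_l$ vanishes,
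\[
\widetilde F_K-B_{M_K}F=\sum_{l\le K}\frac{X_l}{N_l},\qquad X_l=\sum_{x\le n}\mathbf1_{R_x\in I_l}(\Delta_{l,x}-\E^\nu\Delta_l).
\]
Our first confidence set is
\begin{gather*}
\Cn^0=\{G\in\Sigma:\nrm{B_{M_K}G-\widetilde F_K}\le\varrho_K\text{ whenever }M_K\le n^{2/\beta}\},\\
\varrho_K=C_0\sum_{l\le K}\Big(\sqrt{M_l^{-\beta/2}\log n/N_l}+\log n/N_l\Big)\in(0,\infty].
\end{gather*}

\begin{lemma}\label{l:crude}
One can choose $C_0$, depending only on $\gamma$, $L$ and the tuning parameters, so that with probability at least $1-n^{-2}$, whenever $M_l\le n^{2/\beta}$,
\begin{equation}\label{bern}
\nrm{X_l}+M_l^{-1/2}\nrm{X_l'}\le C_0\Big(\sqrt{N_lM_l^{-\beta/2}\log n}+\log n\Big).
\end{equation}
On this event $F\in\Cn^0$. If $2\kappa>\beta$, then w.o.p.\ the sup-norm diameter of $\Cn^0$ is at most $C(\log n/n)^{\gamma/D}$. If $2\kappa=\beta$, the same holds with an extra factor $\log n$.
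\end{lemma}

\begin{proof}
By \eqref{loc} and Jensen's inequality, $\Delta_l(u)$ and $M_l^{-1/2}\Delta_l'(u)$ are bounded and have second moments at most $CM_l^{-\beta/2}$. Apply Bernstein's inequality to the stack of $I_l$, with a union bound over $l$, the sample size, and a grid of polynomially many points $u$. Since $|\Delta_l''|\le CM_l$, this proves \eqref{bern}.

Let $2\kappa>\beta$. As $2\kappa+\beta\le D$, Lemma~\ref{l:count} shows that w.o.p.
\begin{equation}\label{rad}
\varrho_K\le C\sqrt{M_K^{\kappa-\beta/2}\log n/n}\qquad\text{for }M_K\le4(n/\log n)^{2/D}.
\end{equation}
If $2\kappa=\beta$, the sum over $l$ costs a factor $\log n$. Now use \eqref{inv} with the largest such $M_K$.
\end{proof}

\section{Estimation of the cumulative distribution function}\label{s:cdf}

We give one estimator for each case of Theorem~\ref{main}, always truncated to $[0,1]$. The choice between them is made in Section~\ref{p:end}.

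\paragraph{The case $\kappa=0$.} Take the empirical c.d.f.\ of the $Y_x(M_*)$ over the sites $x\le n$ with $R_x\ge M_*$.

\paragraph{The case $0<2\kappa<\beta$.} We correct $\widetilde F_K$ by statistics that estimate zero. Let $\mathcal H$ be the Hilbert space of sequences $\varphi=(\varphi_i)_{i\ge1}$, where $\varphi_i$ is a function of $(\zeta_1,\dots,\zeta_i)$ centred under $\nu_0$, with $\|\varphi\|^2=\sum_ip(i)\E^{\nu_0}\varphi_i^2$. Define $\varphi^u$ by
\[
\varphi_i^u=\frac{\Delta_l(u)-\E^{\nu_0}\Delta_l(u)}{p(I_l)}\qquad\text{for }i\in I_l.
\]
Then $\sup_u\|\varphi^u\|^2\le C\sum_lM_l^{\kappa-\beta/2}<\infty$.

Take $i\le i'$, a point $z\in\Z_+^i$, and an injection $\iota$ of $\{1,\dots,i\}$ into $\{1,\dots,i'\}$. Let $e$ and $e'$ be the indicators of $(\zeta_1,\dots,\zeta_i)=z$ and $(\zeta_{\iota(1)},\dots,\zeta_{\iota(i)})=z$. Let $\Xi$ be the average of $e$ over the sites with $R_x=i$, minus the average of $e'$ over those with $R_x=i'$. Associate with $\Xi$ the vector $d\in\mathcal H$ equal to $(e-\E e)/p(i)$ placed in coordinate $i$, minus $(e'-\E e')/p(i')$ placed in coordinate $i'$.

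Enumerate these pairs as $(\Xi_j,d_j)_{j\ge1}$, omitting each $d_j$ that is a linear combination of earlier ones. The list does not depend on $\nu_0$: a combination of the $d_j$ vanishes exactly when, in each coordinate, the corresponding combination of indicators is constant. Put
\[
\mathbf C=(\langle d_j,d_{j'}\rangle)_{j,j'\le k},\qquad\mathbf c(u)=(\langle\varphi^u,d_j\rangle)_{j\le k}.
\]
These involve finitely many $p(i)$ and expectations of bounded functions of $(\zeta_1,\dots,\zeta_i)$. Replacing them by frequencies and by averages over the sites with $R_x=i$ gives $\widehat{\mathbf C}$ and $\widehat{\mathbf c}$. With $M_K$ the largest level below $n^{1/\beta}\log n$, the estimator is
\[
\widetilde F_K(u)-\widehat{\mathbf c}(u)^\top\widehat{\mathbf C}^{-1}(\Xi_j)_{j\le k},
\]
or $0$ if this is undefined.

\medskip
In the last two cases we define a subset $\Cn\subset\Cn^0$. The \emph{centre} of a set of functions is the half-sum of its upper and lower envelopes. The estimator $\widehat F$ is the centre of $\Cn$. If $\Cn$ is empty we use the centre of $\Cn^0$, and $0$ if both are empty. Thus
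\begin{equation}\label{centre}
\E^\nu\nrm{\widehat F-F}\le\E^\nu\big[\tfrac12\diam(\Cn)\mathbf1_{F\in\Cn}+\diam(\Cn^0)\mathbf1_{F\notin\Cn}\big]+n^{-2}.
\end{equation}

\paragraph{The case $\kappa=1/2$, $\gamma>1$.} The tuning parameters now depend on $k$; they are chosen in Section~\ref{p:crit}. Let $M_K$ be the largest level below $n^{1/\gamma}$, and put
\begin{gather*}
Q(\vartheta)=\int_\R\Big[\Psi(z)-\E\Psi\Big(\frac{z+\vartheta\sqrt{\lambda-1}\,\mathcal N}{\sqrt\lambda}\Big)\Big]^2dz,\qquad
V=\frac{\max_{[0,1]}f_0\,\varsigma\,Q(\sigma/\varsigma)}{c_0(1-\lambda^{-1/2})\log\lambda}.
\end{gather*}
Obtain $\widehat V$ by replacing $c_0$ with $N_n(n)/\sqrt n$, and $f_0$ with the derivative of any element of $\Cn^0$. Set
\[
\Cn=\Big\{G\in\Cn^0:\nrm{B_{M_K}G-\widetilde F_K}\le\Big(1+\frac1k\Big)\frac{\widehat V^{1/2}\log n}{\gamma\sqrt n}\Big\}.
\]

\paragraph{The case $\kappa>1/2$, $\gamma>1$.} Fix a sequence $(\phi_j)$ in the unit ball of $C_c((0,\infty)\times\R)$ such that every element of this ball is the uniform limit of a subsequence supported in a fixed compact set. For $h\in[1/n,1]$ a power of $2$, $u\in h\Z\cap[0,1]$ and $j\le\log n$, put
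\[
T_x=\phi_j\Big(h^2R_x,\frac{Y_x(R_x)-u}h\Big),\qquad z=\log(1/h)+\sqrt{\log n}.
\]
Let $m_i(G)=\sum_{x\le n}\int\E_a[T_x^i\mid R_x]\,dG(a)$ for $i=1,2$. The set $\Cn$ consists of the $G\in\Cn^0$ such that, for all these $(h,u,j)$,
\begin{equation}\label{test}
\Big|\sum_{x\le n}T_x-m_1(G)\Big|\le\sqrt{2z(1+1/\log n)(m_2(G)+1)}+2z.
\end{equation}

\begin{lemma}\label{l:up}
In each case, the maximal risk on $\U$ of the estimator above is at most $(1+\eps_k+o(1))\psi_n$, where $\eps_k\to0$ as $k\to\infty$. In the first and last cases $\eps_k=0$.
\end{lemma}

The proof occupies Sections~\ref{p:root}--\ref{p:big}. For $\kappa>1/2$ it also shows that the envelopes of $\Cn$ form a confidence band of asymptotic level one and half-width at most $(1+o(1))\psi_n$.

\section{Lower bounds}\label{s:low}

\begin{lemma}\label{l:low}
In the four cases of Theorem~\ref{main}, $\liminf\mathcal R_n/\psi_n\ge1$.
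\end{lemma}

The first two cases follow from local asymptotic normality. In the other two, we replace the walk by a more informative Poisson experiment. For the rest of this section let $\gamma>1$ and $\kappa\ge1/2$, and fix $\alpha_0\in(2/D,1/\kappa)$.

Given a finite measure $\Lambda$ on $\{1,2,\dots,\infty\}$, draw a Poisson process of levels $M$ with intensity $\Lambda$, and attach an independent site to each point. We observe $M$ and $Y=Y(M)$, where $Y(\infty)=\omega$.

\begin{lemma}\label{l:poi}
There are measures $\Lambda=\Lambda_n$, not depending on $\nu\in\U$, with the following properties. First, $\Lambda([M,\infty])\le Cn(M\wedge n^{\alpha_0})^{-\kappa}$. Second, $\Lambda([M,\infty])\sim c_0nM^{-\kappa}$ when $M\to\infty$ and $M=o(n^{\alpha_0})$. Third, the law of the observed path is within $o(1)$ in total variation of a randomization of the Poisson experiment, and this randomization does not depend on $\nu$.
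\end{lemma}

Let $u_*\in(0,1)$ maximize $f_0\sigma^{2\kappa}$, and put $b=e^{-\sqrt{\log n}}$ and $I_*=[u_*-b/2,u_*+b/2]$. We shall choose disjoint intervals in $I_*$, called \emph{cells}, and also reveal, for each point, which cell (if any) contains its $\omega$. Different cells then carry independent Poisson processes.

Let $f$ be the density of some $\nu\in\U$, and let $k_M(j|a)=\binom{M+j-1}ja^M(1-a)^j$. The points $(M,J(M))$ of a cell $I$ have intensity $\Lambda(dM)\int_Ik_M(j|a)f(a)da$. Adding to $F$ a function $P$ supported in $I$ multiplies this intensity by $1+w$, where
\[
w(M,j)=\frac{\int k_M(j|a)P'(a)da}{\int_Ik_M(j|a)f(a)da},
\]
and $w=P'(\omega)/f(\omega)$ if $M=\infty$. We call $w$ the \emph{score} of $P$. It is a conditional expectation of $P'(\omega)/f(\omega)$, so $|w|\le C\nrm{P'}$. We write $\|w\|^2=\int\|w\|_M^2\Lambda(dM)$ for its squared norm in $L^2$ of the intensity.

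\begin{lemma}\label{l:info}
Let $q\ge0$ be an integer with $q+1>\kappa$, let $H\in C_c^\infty(-1,1)$, and let $G=H^{(q)}$. Let $w$ be the score of $G((\cdot-u)/h)$, where $h\ge n^{-1/D}$ and $[u-h,u+h]\subset I$.
\begin{enumerate}
\item[(a)] $\|w\|_M^2\le C\|H\|_{C^{q+1}}^2\,h^{-1}(1\wedge Mh^2)^{q+1}$.
\item[(b)] The points with $|Y-u|>Bh$ contribute at most $\eps(B)nh^{2\kappa-1}$ to $\|w\|^2$, where $\eps(B)\to0$ as $B\to\infty$.
\item[(c)] Along any sequence with $n\to\infty$ and $(I-u)/h\to[-T,T]$, where $1\le T\le\infty$,
\[
\frac{\|w\|^2}{nh^{2\kappa-1}}\to\frac{\En_T(G)}v,\qquad\text{and}\qquad\lim_{T\to\infty}\En_T(G)=\En_\infty(G)=\En(G).
\]
\end{enumerate}
\end{lemma}

Lemmas~\ref{l:poi} and \ref{l:info} are proved in Section~\ref{p:poi}, and Lemma~\ref{l:low} in Section~\ref{p:low}.

\section{Proofs}\label{s:proofs}

Let $\mu(ds)=\kappa s^{-\kappa-1}ds$ on $(0,\infty)$. Since $\int e^{-y/s}\mu(ds)=\Gamma(1+\kappa)y^{-\kappa}$, Plancherel's formula gives, for $\sigma>0$,
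\begin{equation}\label{planch}
\int\|G'*g_{\sigma^2/s}\|_{L^2(\R)}^2\,\mu(ds)=\Gamma(1+\kappa)\,\sigma^{-2\kappa}\,\En(G).
\end{equation}
We also use Freedman's inequality \cite{Fre}: a martingale $Z$ started at $0$, with increments bounded by $B$, satisfies
\[
\P\big(|Z_n|\ge\sqrt{2yz}+Bz,\ \langle Z\rangle_n\le y\big)\le2e^{-z}\qquad(y,z>0).
\]

\subsection{Asymptotics of $N_n(M)$: proof of Lemma~\ref{l:count}}\label{p:count}

Put $W_m=\sum_{k\le m}\rho_1\cdots\rho_k$. For $0<s\le1$,
\begin{equation}\label{rem}
\E^\nu[1\wedge(W-W_m)]\le\sum_{k>m}(\E^\nu\rho_0^s)^k.
\end{equation}
Take $m=\lceil\log^3n\rceil$. For $x>m$, let $R_x'\le R_x$ be the value at $x$ of the recursion restarted from $1$ at $x-m$. It depends only on the $m$ preceding sites. So the probabilities of $\{R'_x\ge M\}$ under $\nu$ and $\nu_0$ have ratio $1+O(1/\log n)$. A geometric sum of geometric variables is geometric. Hence, given the environment, $R_x$ and $R_x'$ are geometric on $\{1,2,\dots\}$, and their means are jointly distributed as $(W_{x-1},W_m)$.

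If $\kappa>0$, take $s=1\wedge(\kappa/2)$, so that $\E^\nu\rho_0^s\le1-c$. By Markov's inequality and \eqref{rem}, $\P^\nu(R_x\ne R_x')\le Ce^{-cm}$. Letting $x\to\infty$ under $\nu_0$ gives $\P^{\nu_0}(R_x'\ge M)=\bar p(M)+O(e^{-cm})$.

If $\kappa=0$, Donsker's theorem shows that $\log W_m$ is at least of order $\sqrt m\gg\log M_*$ in probability. Hence $\P^{\nu_0}(R_x'\ge M_*)\to1$.

In each residue class modulo $m$, the indicators of $\{R_x'\ge M\}$ are i.i.d., and their sum has mean at least $n^c$ for the relevant $M$. By Chernoff's inequality, w.o.p.\ all these sums are within a factor $1\pm1/\log n$ of their means. The first $m$ sites are negligible, and the lemma follows.\qed

\subsection{Proof of Lemma~\ref{l:up} when $2\kappa<\beta$}\label{p:root}

\subsubsection*{Recurrent case}
As in \eqref{loc}, the c.d.f.\ of $Y(M_*)$ is within $CM_*^{-\beta/2}=o(n^{-1/2})$ of $F$. W.o.p.\ the estimator uses the first $n-o(n)$ terms of a stack. By the inequalities of Doob and Dvoretzky--Kiefer--Wolfowitz, using $n$ terms instead changes it by $o(n^{-1/2})$ in expected sup norm. The expected Kolmogorov statistic of $n$ variables is largest for continuous laws. It is then equivalent to $n^{-1/2}$ times the expected sup norm of the Brownian bridge, which is $\sqrt{\pi/2}\log2$.

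\subsubsection*{Transient case: a functional limit theorem}
Let $q\ge2$. By Burkholder's inequality \cite[Theorem 2.11]{HH} and Lemma~\ref{l:count}, the $L^q$ norms of $X_l(u)$ and $M_l^{-1/2}X_l'(u)$ are at most $C((n_lM_l^{-\beta/2})^{1/2}+1)$. We have $\nrm X^q\le\int_0^1(|X|^q+q|X|^{q-1}|X'|)$ for any $C^1$ function $X$. So, for $l\le K$ and $q$ large,
\[
\frac{\sqrt n}{n_l}\big(\E^\nu\nrm{X_l}^q\big)^{1/q}\le CM_l^{1/(2q)}\big(M_l^{\kappa/2-\beta/4}+M_l^\kappa n^{-1/2}\big)\le CM_l^{-c}.
\]
The last step uses $2\kappa<\beta$ and $M_l\le n^{1/\beta}\log n$. High levels are therefore uniformly negligible. The bias is $O(M_K^{-\beta/2})=o(n^{-1/2})$.

For finitely many levels, the martingale central limit theorem \cite[Corollary 3.1]{HH} applies: increments are bounded, the frequencies of $\{R_x=i\}$ tend to $p(i)$, and $\nu\to\nu_0$ in total variation. The bound on $X_l'$ gives tightness. Let $\mathbb W$ be an isonormal Gaussian process on $\mathcal H$. Along any sequence $\nu\in\U$ we obtain, in $C[0,1]\times\R^k$,
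\[
\sqrt n\,\big(\widetilde F_K-F,\ (\Xi_j)_{j\le k}\big)\Rightarrow\big(\mathbb W(\varphi^\cdot),\ (\mathbb W(d_j))_{j\le k}\big).
\]
Second moments are bounded on the event of Lemma~\ref{l:count}. By Hoeffding's inequality for stacks, $\widehat{\mathbf C}$ and $\widehat{\mathbf c}$ are w.o.p.\ uniformly within $o(1)$ of $\mathbf C$ and $\mathbf c$.

Hence $\sqrt n$ times the risk has upper limit at most $\E\nrm{\G_k}$, where
\[
\G_k=\mathbb W(\varphi^\cdot)-\E[\mathbb W(\varphi^\cdot)\mid\mathbb W(d_1),\dots,\mathbb W(d_k)].
\]
By martingale convergence in the Banach space $C[0,1]$, $\G_k$ converges in $L^1$ to a continuous version of $\mathbb W(\mathsf P\varphi^\cdot)$. Here $\mathsf P$ is the orthogonal projection on $\mathcal T=\{d_1,d_2,\dots\}^\perp$. It remains to check that this process satisfies \eqref{G}.

\subsubsection*{Transient case: identification of the limit}
Expectations are now under $\nu_0$. For centred $s\in L^2(\nu_0)$, put $\dot s_i=\E[s(\omega)\mid\zeta_1,\dots,\zeta_i]$. Then $\dot s\in\mathcal T$ and $\|\dot s\|^2=\mathcal I(s)\le\int s^2d\nu_0$. Also
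\begin{equation}\label{infl}
\langle\varphi^u,\dot s\rangle=\sum_l\E[\Delta_l(u)s(\omega)]=\int_0^us\,d\nu_0.
\end{equation}
So \eqref{G} holds as soon as the vectors $\dot s$ are dense in $\mathcal T$.

Let $\varphi\in\mathcal T$. For $i\le M$, any square integrable $e=e(\zeta_1,\dots,\zeta_i)$ and any injection $\iota$,
\[
\E[\varphi_ie]=\E[\varphi_M\,e(\zeta_{\iota(1)},\dots,\zeta_{\iota(i)})].
\]
In particular $(\varphi_i)$ is a martingale, and $\E\varphi_i^2$ is non decreasing. Averaging over $\iota$ gives $\E[\varphi_ie]=\E[\varphi_MU]$, where $U$ is a $U$-statistic of order $i$ in $M$ variables. Hoeffding's bound \cite[Theorem 5.2]{Hoe} gives $\operatorname{Var}(U\mid\omega)\le(i/M)\E[e^2\mid\omega]$. Take $s=\E[\varphi_M\mid\omega]$. Then
\[
\E[(\varphi_i-\dot s_i)e]=\E\big[\varphi_M(U-\E[U\mid\omega])\big]\le\Big(\frac iM\,\E\varphi_M^2\,\E e^2\Big)^{1/2}.
\]
Thus $\E(\varphi_i-\dot s_i)^2\le(i/M)\E\varphi_M^2$ for $i<M$. For $i\ge M$ it is at most $4\E\varphi_i^2$. Since $\kappa<1$, \eqref{tail} gives $\sum_{i<M}ip(i)\le CM\bar p(M)$. Therefore
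\[
\|\varphi-\dot s\|^2\le C\bar p(M)\E\varphi_M^2+4\sum_{i\ge M}p(i)\E\varphi_i^2\le C\sum_{i\ge M}p(i)\E\varphi_i^2,
\]
which tends to $0$ as $M\to\infty$.\qed

\subsection{Proof of Lemma~\ref{l:up} when $\kappa=1/2$}\label{p:crit}

\subsubsection*{The variance of one level}
We claim that
\begin{equation}\label{var}
\limsup_{l\to\infty}\ \sup_u\sqrt{M_l}\,\E^{\nu_0}\Delta_l(u)^2\le\max f_0\,\varsigma\,Q(\sigma/\varsigma).
\end{equation}
Write $M=M_l$ and $M'=M_{l-1}$. Let $u_l\to u$ and $a=u_l+t/\sqrt M$. Under $\E_a$, the conditional law of $\sqrt M(Y(M')-Y(M))$ given $J(M)$ converges in probability to the law of $\sigma(u)\sqrt{\lambda-1}\,\mathcal N$. If $\sigma(u)=0$, this follows from \eqref{clt}.

Otherwise, given $J(M)=j\sim M(1-u)/u$, the variable $J(M')$ is binomial with $j$ trials and a $\mathrm{Beta}(M',M-M')$ parameter. It is thus asymptotically normal, with mean $jM'/M$ and variance equivalent to $M(\lambda-1)(1-u)/(\lambda u)^2$. The delta method gives the stated limit.

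It follows that $\Delta_l(u_l)$ converges in law to the bracket in the definition of $Q(\sigma(u)/\varsigma(u))$, evaluated at $z=-(t+\sigma(u)\mathcal N)/\varsigma(u)$. Integrating the second moment in $t$, with domination by \eqref{loc}, proves \eqref{var}.

\subsubsection*{The maximal deviation}
Put $X=\sum_{l\le K}X_l/n_l$. On the events of Lemmas~\ref{l:count} and \ref{l:crude},
\[
\nrm{\widetilde F_K-B_{M_K}F-X}+M_K^{-1/2}\nrm{X'}\le C\sqrt{\log n/n}=o(\psi_n).
\]
On these events we also have $\widehat V\to V$, by \eqref{LK}. So it suffices to bound $X$ on a grid of $O(n^{1/(2\gamma)})$ points.

Each $X(u)$ is the final value of a martingale with increments $O(n^{1/(2\gamma)-1})$. We have $n_l\sim c_0nM_l^{-1/2}(1-\lambda^{-1/2})$ as $l\to\infty$, and $K\sim\log n/(\gamma\log\lambda)$. By \eqref{var}, the bracket of this martingale is at most $(V+o(1))\log n/(\gamma n)$. Freedman's inequality with $z=(1+1/k)\log n/(2\gamma)$ now shows that $\P^\nu(F\notin\Cn)\le n^{-c}$. By \eqref{inv}, \eqref{centre} and Lemma~\ref{l:crude}, the risk is at most
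\[
\Big(1+\frac1k+o(1)\Big)\frac{\sqrt V\log n}{\gamma\sqrt n}.
\]

\subsubsection*{The tuning parameters}
As $\delta\to0$, $\varsigma Q(\sigma/\varsigma)\to\sigma Q(1)$ uniformly. With $\Theta=\widehat{\Psi'}$, as $\lambda\downarrow1$,
\begin{align*}
\frac{Q(1)}{(1-\lambda^{-1/2})\log\lambda}
&=\frac{\int\xi^{-2}|\Theta(\xi)-\Theta(\sqrt\lambda\,\xi)e^{-(\lambda-1)\xi^2/2}|^2d\xi}{2\pi(1-\lambda^{-1/2})\log\lambda}\\
&\longrightarrow\frac1{4\pi}\int|\Theta'(\xi)-\xi\Theta(\xi)|^2d\xi.
\end{align*}
For $\Theta(\xi)=e^{\xi^2/2}\operatorname{erfc}(|\xi|)$, we have $\Theta(0)=1$ and the last integral is $4/\sqrt\pi$. This function belongs to the space $\{\Theta:\Theta,\Theta',\xi\Theta\in L^2\}$. In that space, Fourier transforms of $C_c^\infty$ functions are dense and evaluation at $0$ is continuous.

We can therefore choose $\Psi$, then $\lambda$, then $\delta$, depending only on $k$, so that as $k\to\infty$
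\[
V\to\frac{\max f_0\sigma}{c_0\pi^{3/2}}=\frac v{2\pi}.
\]
This gives the announced constant.\qed

\subsection{Proof of Lemma~\ref{l:up} when $\kappa>1/2$}\label{p:big}

\begin{lemma}\label{l:GN}
The constant $A$ is finite. Let $G$ be bounded and Lipschitz on $\R$, with $[G]_\gamma<\infty$, and suppose that $\widehat{G'}$ is a function with $\En(G)<\infty$. Suppose also that $\int G(t_0-Bt)\eta(t)dt\to0$ along a sequence $B\to\infty$, for some $t_0$ and some Schwartz function $\eta$ of integral $1$. Then $G$ satisfies \eqref{GN}.
\end{lemma}

\begin{proof}
Since $\kappa>1/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{lowf}
\int_{-1}^1|\widehat{G'}(\xi)/\xi|\,d\xi\le C\En(G)^{1/2}.
\end{equation}
Let $\theta\in C_c^\infty(-1,1)$ be even, with $0\le\theta\le1$ and $\theta=1$ near $0$. For $G\in\mathcal D$, scaling and dilation reduce \eqref{GN} to the case $[G]_\gamma=\En(G)=1$. The function with Fourier transform $\theta\widehat G$ is then bounded by \eqref{lowf}, and it is within $C$ of $G$ by Taylor's formula. So $A<\infty$.

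For the second claim, replacing $G$ by $G*g_\tau$ preserves the hypotheses and does not increase the right side of \eqref{GN}. We may thus assume that $G'$ lies in every $L^2$ Sobolev space. Put $q=\lceil\kappa\rceil$, and define $G_\eps$ and $H$ by
\[
\widehat{G_\eps}=\theta(\xi/\eps)\,\widehat{G'}/(i\xi),\qquad\widehat H=(1-\theta(\xi/\eps))\,\widehat{G'}/(i\xi)^{q+1}.
\]
Then $G-G_\eps-H^{(q)}$ is constant. Both $G_\eps$ and $H^{(q)}$ vanish at infinity, so the averaging hypothesis forces this constant to be $0$.

The function $H$ is a limit of $C_c^\infty$ functions in every Sobolev norm. Hence $H^{(q)}$ satisfies \eqref{GN}, and $\En(H^{(q)})\le\En(G)$. Finally, by \eqref{lowf}, $G_\eps$ and all its derivatives tend uniformly to $0$ with $\eps$.
\end{proof}

\subsubsection*{Coverage}
The martingale $\sum_xT_x-m_1(F)$ has increments bounded by $2$ and bracket at most $m_2(F)\le n$. Apply Freedman's inequality to the $O(\log^2n)$ relevant values $y=(1+1/\log n)^i$. Each test \eqref{test} then rejects $F$ with probability at most $Che^{-\sqrt{\log n}}\log^2n$. There are $O(h^{-1}\log n)$ tests at each of $O(\log n)$ scales, so $\P^\nu(F\notin\Cn)\to0$.

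By \eqref{centre} and Lemma~\ref{l:crude}, it remains to show that $\diam\Cn\le(2+o(1))\psi_n$ on the events of Lemmas~\ref{l:count} and \ref{l:crude}, where we take $\alpha\in(2/D,1/\kappa)$.

\subsubsection*{Diameter}
Take any sequence of laws $\nu\in\U$, of data in these events, of pairs $F_1,F_2\in\Cn$, and of points $u_n\in[0,1]$. Put $G=(F_1-F_2)/2$, extended by $0$ outside $[0,1]$. It suffices to find a subsequence along which $|G(u_n)|\le(1+o(1))\psi_n$.

Let $h$ be the power of $2$ with $h\le(\log n/n)^{1/D}<2h$. Let $u_n'$ be a point of $h\Z\cap[0,1]$ nearest to $u_n$, and put $G_n(t)=h^{-\gamma}G(u_n'+ht)$. By Lemma~\ref{l:crude} and \eqref{LK}, $G_n$ and $G_n'$ are uniformly bounded, and $F_1',F_2'\to f_0$ uniformly. Along a subsequence,
\[
u_n\to u,\qquad\frac{u_n-u_n'}h\to t_0,\qquad\frac{\log n}{nh^D}\to\ell\in[1,2^D],
\]
$G_n\to G_\infty$ locally uniformly, and $G_n'\to G_\infty'$ weakly-$*$ in $L^\infty$. Write $\sigma=\sigma(u)$.

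We first use the coarse levels. Let $s\le1$ be a power of $2$ and $M=sh^{-2}$. By \eqref{rad}, $h^{-\gamma}|B_MG(u_n)|\le Cs^{\kappa/2-1/4}$. Now
\[
B_MG(u_n)=G(u_n)+\int_0^1\big(\E_at_M(u_n)-\mathbf1_{a\le u_n}\big)G'(a)da.
\]
Pass to the limit using \eqref{clt} and \eqref{loc}, and integrate by parts. This gives
\begin{equation}\label{avg}
\Big|\int G_\infty(t_0-t/\sqrt s)\,\eta(t)dt\Big|\le Cs^{\kappa/2-1/4},\qquad\eta(t)=\frac d{dt}\E\Psi\Big(\frac{t-\sigma\mathcal N}{\varsigma(u)}\Big).
\end{equation}
The right side tends to $0$ with $s$.

We next use the test $(h,u_n',j)$ for a fixed $j$. By Lemma~\ref{l:count}, the measure $(c_0nh^{2\kappa})^{-1}\sum_x\delta_{h^2R_x}$ converges vaguely to $\mu$. If $h^2R_x\to s$ and $a=u_n'+ht$, then $\E_a[T_x^i\mid R_x]\to\E\phi_j^i(s,t+\sigma\mathcal N/\sqrt s)$. By \eqref{clt}, this convergence is dominated by $C/(1+t^2)$. Put $\Phi(s,\cdot)=G_\infty'*g_{\sigma^2/s}$. With products and norms in $L^2(\mu\otimes dt)$, we get
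\[
\frac{m_1(G)}{c_0nh^{2\kappa+\gamma}}\to\langle\phi_j,\Phi\rangle,\qquad
\limsup\frac{m_2(F_1)\vee m_2(F_2)}{c_0nh^{2\kappa+1}}\le f_0(u)\|\phi_j\|^2.
\]
Here $z\sim(\log n)/D$, which is $o(nh^{2\kappa+\gamma})$ because $\gamma>1$. Subtracting the inequalities \eqref{test} for $F_1$ and $F_2$ yields
\[
\langle\phi_j,\Phi\rangle^2\le\frac{2\ell f_0(u)}{Dc_0}\|\phi_j\|^2\quad\text{for all }j,\qquad\text{hence}\qquad\|\Phi\|^2\le\frac{2\ell f_0(u)}{Dc_0}.
\]

If $u\in\{0,1\}$, then $\Phi(s,\cdot)=G_\infty'$ for all $s$. As $\mu$ has infinite mass, $G_\infty$ is constant, and it vanishes by \eqref{avg}.

If $0<u<1$, then $[G_\infty]_\gamma\le L$, and \eqref{planch} gives $\En(G_\infty)\le2\ell v/D$. By \eqref{avg} and Lemma~\ref{l:GN},
\[
\lim h^{-\gamma}|G(u_n)|=|G_\infty(t_0)|\le AL^{(2\kappa-1)/D}(2\ell v/D)^{\gamma/D}=\lim h^{-\gamma}\psi_n.
\]
This proves the bound on the diameter.\qed

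\subsection{Proofs of Lemmas~\ref{l:poi} and \ref{l:info}}\label{p:poi}

Put $n'=n+\lceil\sqrt n\rceil$. By the gambler's ruin formula, a walk transient to the right hits $-\lceil\sqrt n\rceil$ with probability at most the left side of \eqref{rem}, with $m=\lceil\sqrt n\rceil-1$. For $\kappa>0$ this tends to $0$ uniformly on $\U$. For $x>n$, the number of right steps from site $x$ before $T_n$ is at most $R_x$, by monotonicity of $J_x$. So, outside an event of probability $o(1)$, the observed path is a function of
\begin{equation}\label{data}
(\zeta_{x,i}:\ x\le n',\ i\le R_x).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{l:poi}]
Let $m_l=\exp(l\log^{-1/3}n)$, and let $K$ be the last index with $m_K\le n^{\alpha_0}$. Put $E_l=[m_l,m_{l+1})$ for $l<K$, and $E_K=[m_K,\infty)$. For each $l\le K$, let $\Lambda$ have mass
\[
np(E_l)+n\bar p(m_l)\log^{-2/3}n
\]
at the level $\lceil m_{l+1}\rceil$, or at $\infty$ if $l=K$. The second terms, summed over the indices $l'\ge l$, total $O(nm_l^{-\kappa}\log^{-1/3}n)$. So the two properties of $\Lambda$ follow from \eqref{tail}.

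At a Poisson point of level $M$, we can simulate $(\zeta_i)_{i\le M}$ from the observation without knowing $\nu$. Generate \eqref{data} recursively, using for site $x$ an unused point of index $l$ when $R_x\in E_l$. With unlimited supplies of points, this gives exactly the right law. By Lemma~\ref{l:count}, w.o.p.\ at most $np(E_l)+Cn\bar p(m_l)/\log n$ points of index $l$ are needed. Since $n\bar p(m_l)\ge n^c$, Chernoff's inequality shows that w.o.p.\ they are available.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:info}]
On $I_*$, $f$ converges uniformly to $f_0(u_*)>0$.

(a) Jensen's inequality gives $\|w\|_M^2\le C/h$. For $a\in I_*$ and small complex $z$,
\[
\sum_j\frac{|k_M(j|a+z)|^2}{k_M(j|a)}=\Big(\frac{a+2\Re z+|z|^2/a}{a+2\Re z-|z|^2/(1-a)}\Big)^M\le e^{CM|z|^2}.
\]
Cauchy's formula on the circle $|z|=cM^{-1/2}$ gives $\sum_j(\partial_a^{q+1}k_M)^2/k_M\le CM^{q+1}$. Integrate the numerator of $w$ by parts $q+1$ times and apply the Cauchy--Schwarz inequality:
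\[
\|w\|_M^2\le Ch^{2q}\int H\Big(\frac{a-u}h\Big)^2\sum_j\frac{(\partial_a^{q+1}k_M)^2}{k_M}\,da\le C\nrm H^2h^{2q+1}M^{q+1}.
\]

(b) Let $B\ge2$. By Jensen's inequality and \eqref{clt}, the points with $|Y-u|>Bh$ contribute at most $C/(B^2Mh^2)$ to $h\|w\|_M^2$. Take the minimum of this bound and (a), and integrate against $\Lambda$.

(c) Put $y_j=M/(M+j)$. Then $\int_0^1k_M(j|a)da=y_j-y_{j+1}$, and $k_M(j|\cdot)$ is proportional to the density of a $\mathrm{Beta}(M+1,j+1)$ variable $Z_j$. Hence
\[
h\|w\|_M^2=\sum_j\frac{y_j-y_{j+1}}h\,\frac{\big(\E G'((Z_j-u)/h)\big)^2}{\E[(f\mathbf1_I)(Z_j)]}.
\]
Write $\sigma=\sigma(u_*)$. If $Mh^2\to s\in(0,\infty)$ and $(y_j-u)/h\to t$, then $(Z_j-u)/h\Rightarrow t+\sigma\mathcal N/\sqrt s$. The tails of this Riemann sum are controlled by the proof of (b). So it converges to $e_T(s)/f_0(u_*)$, where
\[
e_T(s)=\int_\R\frac{(G'*g_{\sigma^2/s})^2}{\mathbf1_{[-T,T]}*g_{\sigma^2/s}}\,dt.
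\]
The image of $\Lambda/(c_0nh^{2\kappa})$ under $M\mapsto Mh^2$ converges vaguely to $\mu$. Since $q+1>\kappa$, (a) and the tail bound on $\Lambda$ make small and large $s$ negligible. This proves the convergence, with $\En_T(G)=\sigma^{2\kappa}\int e_T\,d\mu/\Gamma(1+\kappa)$. By (a), $e_1$ is $\mu$-integrable. Dominated convergence and \eqref{planch} give the last assertion.
\end{proof}

\subsection{Proof of Lemma~\ref{l:low}}\label{p:low}

All the bounds below are proved for a loss truncated at a multiple of $\psi_n$. Errors $o(1)$ in total variation are therefore harmless.

\subsubsection*{The cases $2\kappa<\beta$}
We use the local asymptotic minimax theorem \cite[Theorem 3.11.5]{VW} in the following form. Suppose that experiments indexed by centred polynomials $s$ are locally asymptotically normal with information $\mathcal I(s)$. Suppose that $\sqrt n(F_{n,s}-F_{n,0})=\int_0^\cdot s\,d\nu_0$ is continuous for the norm $\mathcal I^{1/2}$, and that \eqref{G} defines a continuous process. Then, for all estimators and all $B>0$,
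\[
\sup_{S\text{ finite}}\liminf_n\max_{s\in S}\E_{n,s}\big[B\wedge\sqrt n\nrm{\widehat F-F_{n,s}}\big]\ge\E[B\wedge\nrm\G].
\]

For $\kappa>0$, take $\nu_{n,s}=(1+s/\sqrt n)\nu_0$, which is in $\U$ for large $n$. The likelihood ratio of \eqref{data} is $\prod_{x\le n'}(1+n^{-1/2}\dot s_{R_x})$, where the $x$-th factor is evaluated at site $x$. Lemma~\ref{l:count} and the martingale central limit theorem give local asymptotic normality. Continuity follows from \eqref{infl}. Let $B\to\infty$ to conclude.

For $\kappa=0$, choose a centred polynomial $s_0$ with $|s_0|\le1/2$ and $\E^{\nu_0}[s_0(\omega_0)\log\rho_0]<0$. Put $\eps_n=\log^{-4}n$ and $\nu_{n,s}=(1+\eps_ns_0+s/\sqrt n)\nu_0$, which is in $\U$ for large $n$. Under this law, (H) gives $\E\rho_0^t\le1-c\eps_nt+Ct^2$ for small $t>0$. Take $t$ a small multiple of $\eps_n$ in \eqref{rem}. As in Section~\ref{p:poi}, the walk then hits $-\lceil\sqrt n\rceil$ with probability $o(1)$.

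We may thus reveal the environment at the $n'\sim n$ relevant sites. This i.i.d.\ model is locally asymptotically normal with information $\int s^2d\nu_0$. The corresponding process \eqref{G} is a Brownian bridge composed with $F_0$, which gives the claim.

\subsubsection*{A flat base point}
From now on $\gamma>1$ and $\kappa\ge1/2$. We construct a c.d.f.\ $F_*$ with the following property, for any fixed $c>0$ and large $n$:
\begin{equation}\label{flat}
\operatorname{supp}P\subset I_*,\quad[P]_\gamma\le L,\quad\nrm{P^{(r)}}\le n^{-c}\quad\Longrightarrow\quad d(F_*+P)\in\U.
\end{equation}
Let $\phi$ move each point towards $u_*$ by $b$, stopping at $u_*$. Let $\bar F$ satisfy $\bar F^{(r)}=F_0^{(r)}\circ\phi$ and have the same derivatives of order less than $r$ as $F_0$ at $u_*$. Then $[\bar F]_\gamma\le[F_0]_\gamma$ and $\|\bar F-F_0\|_{C^r}\le Cb^{\gamma-r}$.

Put $F_*=F_0+\chi_*(\bar F-F_0)$. Here $\chi_*$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near $u_*$, and compactly supported in $(0,1)\cap\{f_0>0\}$. Leibniz's rule gives $[F_*]_\gamma\le[F_0]_\gamma+o(1)$ and $|dF_*/dF_0-1|\le Cb^{\gamma-r}$. Moreover $F_*^{(r)}$ is constant on $[u_*-b,u_*+b]$.

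The H\"older condition for $F_*+P$ is now clear for two points in this interval, and for two points outside $I_*$. Any other pair is at distance at least $b/2$, so $P$ adds only $o(1)$ to its H\"older ratio. This proves \eqref{flat}.

\subsubsection*{The case $\kappa>1/2$}
Fix a small $\eps>0$. By translation, dilation and scaling, we can choose $G\in\mathcal D$ supported in $(-1,1)$ such that
\[
[G]_\gamma=L,\qquad G(0)\ge(1-\eps)AL^{(2\kappa-1)/D}\En(G)^{\gamma/D}.
\]
Choose $T$ so large that $\En_T(G)\le(1+\eps)\En(G)$ and $2\nrm{G^{(r)}}\le L(2T-2)^{\gamma-r}$. Define $h$ by
\[
nh^D\En(G)/v=2(1-2\eps)(\log n)/D.
\]
Place $m=n^{1/D-o(1)}$ cells $(u_i-Th,u_i+Th)$ in $I_*$. Draw independent uniform signs $\theta_i$, and put
\[
F_\theta=F_*+\sum_{i\le m}\theta_ih^\gamma G((\cdot-u_i)/h).
\]
By the choice of $T$, \eqref{flat} applies.

Let $w$ be the score of the $i$-th bump at $F_*$. By Lemma~\ref{l:info}, $\nrm w\to0$ and $\|w\|^2\le2(1-\eps)(\log n)/D$. Let $\mathsf Q_+,\mathsf Q_-,\mathsf Q_0$ be the laws of the process in the $i$-th cell for $\theta_i=1,-1,0$. Under $\mathsf Q_0$, $\log(d\mathsf Q_\pm/d\mathsf Q_0)$ has mean $-(1/2+o(1))\|w\|^2$ and variance $O(\log n)$. By Chebyshev's inequality,
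\[
\int d\mathsf Q_+\wedge d\mathsf Q_-\ge n^{-(1-\eps)/D-o(1)},
\]
uniformly in $i$. The cells are independent. So any rule finds all the signs with probability at most $(1-n^{-(1-\eps)/D-o(1)})^m\to0$.

If $\nrm{\widehat F-F_\theta}<h^\gamma G(0)$, the signs of $\widehat F(u_i)-F_*(u_i)$ are all correct. Hence, with probability tending to $1$, the loss is at least
\[
h^\gamma G(0)\ge(1-\eps)(1-2\eps)^{\gamma/D}\psi_n.
\]
Let $\eps\to0$.

\subsubsection*{The case $\kappa=1/2$}
We hide a logarithmic peak at a random location.

\emph{Step 1: the peaks and the prior.} Let $\chi_0\in C_c^\infty(-1,1)$ be even and equal to $1$ near $0$, and put $\chi(t)=\int_0^1\chi_0(e^st)ds$. We have $\int_\R e^{-s}\widehat{\chi_0}(e^{-s}\xi)ds=\pi/|\xi|$. So the bilinear form of $\En$ satisfies
\begin{equation}\label{sum}
\sum_{j\in\Z}\En(\chi,\chi(e^j\cdot))=\frac12\int\widehat\chi=\pi.
\end{equation}
Fix $0<\alpha<\sqrt2$ and a small $\eps>0$. Put $h_i=n^{-\eps}e^{-i}$ and $\tau=\lfloor(\frac1{2\gamma}-2\eps)\log n\rfloor$. Fill $I_*$ with as many cells of length $4h_0$ as possible. Let $U$ be uniform on the union of their central intervals of length $h_0$. For $u$ in this union and $1\le i\le\tau$, let $u^{(i)}$ be a nearest point of $(h_i/\log n)\Z$, and set
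\[
\chi_{i,u}=\sqrt{\frac v{\pi n}}\ \chi\Big(\frac{\cdot-u^{(i)}}{h_i}\Big),\qquad P_u=\alpha\sum_{i=1}^\tau\chi_{i,u}.
\]
The peak has height $P_u(u)=H_n:=\alpha\tau\sqrt{v/(\pi n)}$.

Under the prior, $F-F_*$ is a combination of the finitely many distinct functions $\chi_{i,u}$, with independent coefficients uniform on $[-\log^2n,\log^2n]$. At each scale, $O(\log n)$ supports overlap. So $F-F_*$ and $F\pm P_u-F_*$ have seminorm $O(n^{-1/2}h_\tau^{-\gamma}\log^3n)\le n^{-c}$, and \eqref{flat} applies. A shift by $\pm P_u$ moves the prior by $O(\tau/\log^2n)=o(1)$ in total variation.

\emph{Step 2: the scores are log-correlated.} Fix $F$ in the support of the prior; all estimates are uniform in $F$. Let $w_{t,u}$ be the score of $\sum_{i\le t}\chi_{i,u}$. For $u,u'$ in the same cell, let $t(u,u')$ be the largest $i\le\tau$ with $|u-u'|\le h_i$. We claim that, uniformly,
\begin{equation}\label{gram}
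\langle w_{t,u},w_{t',u'}\rangle=\min(t,t',t(u,u'))+o(\log n).
\end{equation}
Apply Lemma~\ref{l:info}(a) with $q=0$, use the Cauchy--Schwarz inequality at each level, and integrate against $\Lambda$. The scores of $\chi_{i,u}$ and $\chi_{i',u'}$ then have inner product $O((1+|i-i'|)e^{-|i-i'|/2})$. So it suffices to treat bounded differences $j=i'-i$. We may also discard the $i$ within $\sqrt{\log n}$ of $0$, $t\wedge t'$ or $t(u,u')$.

For the remaining $i>t(u,u')$, we have $|u-u'|/h_i\to\infty$, and the inner product tends to $0$ by (b). For the remaining $i<t(u,u')$, the two centres differ by $o(h_i)$, which is negligible by (a). Then (c) with $T=\infty$ and polarization give the limit $\En(\chi,\chi(e^j\cdot))/\pi$. Summing with \eqref{sum} proves \eqref{gram}.

\emph{Step 3: the peak cannot be detected.} Let $\mathsf Q_F$ be the law of the Poisson experiment, and $\mathcal L_u=d\mathsf Q_{F+P_u}/d\mathsf Q_F$. Let $\Pi(w)$ be the compensated Poisson integral under $\mathsf Q_F$, and put $s_u=\alpha w_{\tau,u}$. All the scores $w_{t,u}$ are bounded by $n^{-c}$ and have squared norm $O(\log n)$. So, for $w$ a fixed multiple of one of them, the exponential formula for Poisson processes gives
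\begin{equation}\label{expo}
\log\E_F[\mathcal L_u\mathcal L_{u'}e^{\Pi(w)}]=\langle s_u,s_{u'}\rangle+\langle s_u+s_{u'},w\rangle+\tfrac12\|w\|^2+o(1).
\end{equation}
Indeed, the left side is the integral of $(1+s_u)(1+s_{u'})e^w-1-s_u-s_{u'}-w$ against the intensity. The same formula holds without $\mathcal L_{u'}$ and $s_{u'}$. Define
\[
\Omega_u=\{\Pi(w_{t,u})\le\alpha t+\tfrac\eps2\log n\text{ for all integers }0\le t\le\tau\}.
\]
Markov's inequality with $w=\frac\eps2w_{t,u}$, together with \eqref{gram}, gives $\E_F[\mathcal L_u\mathbf1_{\Omega_u^c}]\le n^{-c}$. Hence $\widetilde{\mathcal L}=\E_U[\mathcal L_U\mathbf1_{\Omega_U}]$ has mean $1-o(1)$.

If $u$ and $u'$ are in different cells, $\E_F[\mathcal L_u\mathcal L_{u'}]=1$. Otherwise put $t=t(u,u')$, and bound $\mathbf1_{\Omega_u}$ by $\exp\{\alpha(\alpha t+\frac\eps2\log n-\Pi(w_{t,u}))\}$. By \eqref{gram} and \eqref{expo},
\[
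\E_F[\mathcal L_u\mathcal L_{u'}\mathbf1_{\Omega_u}]\le e^{\alpha^2t/2}\,n^{\alpha\eps/2+o(1)}.
\]
Two independent copies of $U$ fall in the same cell with $t(U,U')=t$ with probability at most $Ch_t/b=e^{-t}n^{-\eps+o(1)}$. Since $\alpha<\sqrt2$, summing over $t$ gives $\E_F\widetilde{\mathcal L}^2\le1+o(1)$.

Thus $\widetilde{\mathcal L}\to1$ in $L^2$, and $\E_U\mathcal L_U\to1$ in $L^1$. The same argument applies to $-P_u$. So $\E_U\mathsf Q_{F\pm P_U}$ is within $o(1)$ of $\mathsf Q_F$ in total variation.

\emph{Step 4: the Bayes risk.} Put $\ell(G)=\nrm G\wedge2H_n$, and let $\int dF$ denote integration against the prior. By Step 3, and then by the near invariance of the prior, for either sign,
\begin{align*}
\int\E_F\,\ell(\widehat F-F)\,dF&=\E_U\int\E_{F\pm P_U}\,\ell(\widehat F-F)\,dF+o(H_n)\\
&=\E_U\int\E_F\,\ell(\widehat F-F\pm P_U)\,dF+o(H_n).
\end{align*}
For every $G$, $\ell(G+P_U)+\ell(G-P_U)\ge2H_n$. Averaging over the two signs, the Bayes risk is at least $(1-o(1))H_n$. Finally,
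\[
H_n/\psi_n\to(1-4\gamma\eps)\,\alpha/\sqrt2.
\]
Let $\alpha\uparrow\sqrt2$ and $\eps\to0$.\qed

\subsection{Conclusion of the proof of Theorem~\ref{main}}\label{p:end}

It remains to recognize the regime from the data. Let $R^*$ be the $\lceil\sqrt n\rceil$-th largest of $R_1,\dots,R_n$, and put $\widehat\kappa=\log n/(2\log R^*)$. If $\kappa>0$, Lemma~\ref{l:count} gives $R^*\asymp n^{1/(2\kappa)}$ w.o.p., so $|\widehat\kappa-\kappa|\le C/\log n$. If $\kappa=0$, it gives $R^*\ge M_*$ w.o.p., so $\widehat\kappa\le\log^{-1/4}n$.

Comparing $\widehat\kappa$ with $0$ and $\beta/2$, with tolerance $\log^{-1/4}n$, therefore identifies the case w.o.p. Let $\widehat F_{n,k}$ be the corresponding estimator of Section~\ref{s:cdf}. When the case found is $\gamma\le1\wedge2\kappa$, let it be the centre of $\Cn^0$, or $0$ if this set is empty.

Lemmas~\ref{l:up} and \ref{l:low} give the first two assertions of the theorem. Lemma~\ref{l:crude} gives the last one, since then $D=\gamma+2\kappa$.\qed

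\begin{thebibliography}{99}\small
\bibitem{AE} O.~Adelman, N.~Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142, 2004.
\bibitem{Ber} N.~Berestycki. An elementary approach to Gaussian multiplicative chaos. \emph{Electron. Commun. Probab.} 22, 2017.
\bibitem{CFLL} F.~Comets, M.~Falconnet, O.~Loukianov, D.~Loukianova. Maximum likelihood estimator consistency for recurrent random walk in a parametric random environment with finite support. \emph{Stochastic Process. Appl.} 126, 2016.
\bibitem{CFLLM} F.~Comets, M.~Falconnet, O.~Loukianov, D.~Loukianova, C.~Matias. Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment. \emph{Stochastic Process. Appl.} 124, 2014.
\bibitem{DGJ} I.~Dattner, A.~Goldenshluger, A.~Juditsky. On deconvolution of distribution functions. \emph{Ann. Statist.} 39, 2011.
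\bibitem{DL} R.~Diel, M.~Lerasle. Non parametric estimation for random walks in random environment. \emph{Stochastic Process. Appl.} 128, 2018; arXiv:1606.03848.
\bibitem{Don} D.~Donoho. Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. \emph{Probab. Theory Related Fields} 99, 1994.
\bibitem{DS} L.~D\"umbgen, V.~Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 2001.
\bibitem{FLM} M.~Falconnet, D.~Loukianova, C.~Matias. Asymptotic normality and efficiency of the maximum likelihood estimator for the parameter of a ballistic random walk in a random environment. \emph{Math. Methods Statist.} 23, 2014.
\bibitem{Fre} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.
\bibitem{Gil} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.
\bibitem{GH} M.~Giles, A.-L.~Haji-Ali. Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7, 2019.
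\bibitem{HH} P.~Hall, C.~Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{Han} L.~P.~Hansen. Large sample properties of generalized method of moments estimators. \emph{Econometrica} 50, 1982.
\bibitem{HLM} A.~Havet, M.~Lerasle, \'E.~Moulines. Density estimation for RWRE. arXiv:1806.05839, 2018.
\bibitem{Hoe} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 1948.
\bibitem{KKS} H.~Kesten, M.~Kozlov, F.~Spitzer. A limit law for random walk in a random environment. \emph{Compositio Math.} 30, 1975.
\bibitem{Kor} A.~Korostelev. An asymptotically minimax regression estimator in the uniform norm up to exact constant. \emph{Teor. Veroyatnost. i Primenen.} 38, 1993.
\bibitem{KN} A.~Korostelev, M.~Nussbaum. The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. \emph{Bernoulli} 5, 1999.
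\bibitem{LK} J.~Lee, E.~H.~Kennedy. Minimax rates for learning smooth populations of parameters. arXiv:2610.04135, 2026.
\bibitem{Sin} Ya.~Sinai. The limiting behavior of a one-dimensional random walk in a random medium. \emph{Theory Probab. Appl.} 27, 1982.
\bibitem{ST} J.~S\"ohl, M.~Trabs. A uniform central limit theorem and efficiency for deconvolution estimators. \emph{Electron. J. Stat.} 6, 2012.
\bibitem{Sol} F.~Solomon. Random walks in a random environment. \emph{Ann. Probab.} 3, 1975.
\bibitem{VW} A.~van der Vaart, J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}
\end{document}
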